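# Are Function Values as Good as Gradients for Stochastic Non-Convex Frank-Wolfe Methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $d$, a zeroth-order method is expected to need $d$ times as many queries as a first-order method. We show that this factor disappears from the worst-case complexity of large non-convex finite sums when smoothness and variance are measured in the geometry of the feasible set. On every convex body, a zeroth-order Frank-Wolfe method reaches Frank-Wolfe gap $\epsilon$ with $\tilde O(d\min\{n^{1/2}/\epsilon^2,1/\epsilon^3\})$ function queries, where $n$ is the number of components. Earlier bounds of this form require Euclidean assumptions. Conversely, on the cube with $d\ge1/\epsilon$ and $n\ge d/\epsilon^2$, every randomized algorithm needs $\tilde\Omega(d/\epsilon^3)$ queries, even if each query returns a whole component gradient. The main tool is an estimator that finds the mean of a random vector in an arbitrary norm, to any relative accuracy $\delta\le 1$, from $\tilde O(d/\delta^2)$ scalar linear measurements.

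## 1. Introduction

We study the problem

$$\min_{x\in\Omega}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where $\Omega\subset\mathbb R^d$ is a convex body and the $f_i$ are smooth, possibly non-convex, and accessible only through their values. One example is the search for a single perturbation that fools a black-box classifier on many inputs. There $\Omega$ is a cube.

The Frank-Wolfe method handles the constraint by linear optimization. It is affine invariant, and so is its non-convex guarantee with exact gradients (Lacoste-Julien, 2016). The usual stochastic guarantees are not. Under Euclidean assumptions, recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) gives Frank-Wolfe methods that use $O(n^{1/2}/\epsilon^2)$ or $O(1/\epsilon^3)$ gradients (Shen et al., 2019; Yurtsever et al., 2019). With function values, Balasubramanian & Ghadimi (2018) obtained $O(d/\epsilon^4)$, Gao & Huang (2020) obtained $O(n^{1/2}d/\epsilon^2)$, and Huang et al. (2020) obtained $O(d/\epsilon^3)$. Buzaglo & Kornowski (2026) treat non-smooth objectives, again in Euclidean geometry.

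Gao & Huang take $d$ times the first-order complexity as the target for a zeroth-order method. In Euclidean geometry, lower bounds support this rule (Duchi et al., 2015; Xia & Yuan, 2026). However, the Euclidean constants hide a second dependence on dimension. On the cube, for components such as $\pm x_j^2$, the scaled Euclidean smoothness and variance are each about $d$ times their affine-invariant counterparts. Non-Euclidean two-point estimators (Duchi et al., 2015; Shamir, 2017; Akhavan et al., 2022) help on sets like the $\ell_1$ ball, but their guarantees on the cube still pay both for the missing gradient and for the geometry. Must these two costs multiply?

We prove that they need not. Our contributions, compared with earlier work in Tables 1 and 2, are as follows.

- The mean of a random vector can be estimated in any norm with $\tilde O(d/\delta^2)$ linear measurements (Theorem 1).
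- The function query bounds of Gao & Huang and of Huang et al. hold in every norm, up to logarithms (Theorem 2).
- On the cube, first-order algorithms need $\tilde\Omega(d/\epsilon^3)$ gradients (Theorem 3). Thus the two oracles have the same worst-case complexity on large sums, up to logarithms.

These are statements about query complexity. The general estimator uses full knowledge of $\Omega$, and we do not bound its running time.

*Table 1. Function queries, with the problem constants set to one in the stated norm.*

| Zeroth-order | Norm | FQO |
|---|---|---|
| Balasubramanian & Ghadimi (2018) | Euclidean | $O(d/\epsilon^4)$ |
| Gao & Huang (2020) | Euclidean | $O(n^{1/2}d/\epsilon^2)$ |
| Huang et al. (2020) | Euclidean | $O(n^{1/2}d/\epsilon^2)$, $O(d/\epsilon^3)$ |
| Theorem 2 | any | $\tilde O(d\min\{n^{1/2}/\epsilon^2,1/\epsilon^3\})$ |

*Table 2. Component gradients, with the same convention.*

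| First-order | Norm | IFO |
|---|---|---|
| Shen et al. (2019); Yurtsever et al. (2019) | Euclidean | $O(n^{1/2}/\epsilon^2)$, $O(1/\epsilon^3)$ |
| Any algorithm, large $n$ (Theorem 3) | $\ell_\infty$ | $\tilde\Omega(d/\epsilon^3)$ |

## 2. Preliminaries

Let $d\ge2$ and $\ell=\log(ed)$. We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $G$ for a standard Gaussian vector. The letters $C,c$ denote universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors that do not depend on the shape of $\Omega$.

A convex body $\mathcal K$ defines a norm $\|\cdot\|_{\mathcal K}$ with unit ball $\mathcal K-\mathcal K$. Its dual norm is

$$\|g\|^*_{\mathcal K}=\max_{u,v\in\mathcal K}\langle g,u-v\rangle .$$

For $\mathcal K=\Omega$ we write $\|\cdot\|$ and $\|\cdot\|_*$. Under a change of coordinates, gradients transform so that $\langle g,x\rangle$ is preserved.

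**Assumption 1.** For all $x,y\in\Omega$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le L^2\|x-y\|^2$.

**Assumption 2.** For all $x\in\Omega$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|_*^2\le\sigma^2$. The value $\sigma=\infty$ is allowed.

**Assumption 3.** $F(x_0)-\min_\Omega F\le\Delta$.

Suppose the first two assumptions hold with constants $L',\sigma'$ in another norm, in which $\Omega$ has diameter $D$. Then they hold here with $L=L'D^2$ and $\sigma=\sigma'D$. Our results therefore cover every norm at once.

**Convergence Criterion.** We seek $x\in\Omega$ whose Frank-Wolfe gap $\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle$ is at most $\epsilon$.

**Oracle Model.** The algorithm chooses $i\in[n]$ and $x\in\Omega$.

- The function query oracle (FQO) returns $f_i(x)$ exactly.
- The incremental first-order oracle (IFO) returns both $f_i(x)$ and $\nabla f_i(x)$.

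## 3. Zeroth-Order Frank-Wolfe Method on an Arbitrary Convex Body

### 3.1. Zeroth-Order Gradient Estimator

A *probe* of a vector $g$ takes a direction $a$ and a positive tolerance, and returns $\langle g,a\rangle$ within that tolerance. Two feasible function queries give a probe of $\nabla f_i(x)$. Indeed, write $a=\|a\|(u-v)$ with $u,v\in\Omega$. Each $f_i$ is $\sqrt nL$-smooth, so for $0<\tau\le1$,

$$\left|\,\|a\|\frac{f_i(x+\tau(u-x))-f_i(x+\tau(v-x))}{\tau}-\langle\nabla f_i(x),a\rangle\right|\le\|a\|\sqrt nL\tau.\tag{2}$$

When $g$ is random, we may draw independent samples and probe each one several times. As in (2), an answer is a fixed function of the sample, the direction and the tolerance.

**Theorem 1.** *Let $\|\cdot\|_*$ be any norm on $\mathbb R^d$, and suppose $\mathbb E\|g-\mathbb Eg\|_*^2\le\sigma^2$. For all $\delta>0$ and $\zeta\in(0,1)$, there is a procedure $\mathrm{Mean}(g,\sigma,\delta,\zeta)$ that uses*

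$$\tilde O\big(d(1+\sigma^2/\delta^2)\big)$$

*probes and returns $b$ with $\|b-\mathbb Eg\|_*\le\delta$ with probability at least $1-\zeta$.*

The proof is in Section 5.1. It has three parts.

First, put a log-concave measure on the primal unit ball and make it isotropic. In these coordinates, a theorem of Bizeul & Klartag (2025) implies that $O(k)$ probes recover any $g$ with $\|g\|_*\le1$ to Euclidean error $\tilde O(k^{-1/2})$. Unlike compressed-sensing gradient estimators such as that of Cai et al. (2022), this needs no sparsity. Randomizing $k$, as in Blanchet & Glynn (2015), gives an estimator of polylogarithmic variance and logarithmic expected cost.

Second, this variance is small only in the chosen coordinates. We therefore let the measure evolve by exponential weights, whose regret depends on exactly this local variance (compare Bubeck & Eldan, 2015). The estimator occasionally takes very large values, and the standard analysis tolerates them only at relative accuracy below about $d^{-1/2}$. Variance reduction needs nearly constant relative accuracy. We get it by making the decoder accurate in an additional norm, supplied by a Bernstein inequality for log-concave measures.

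Third, regret controls only one fixed comparator, while a norm bound concerns all directions. Logarithmically many proximal problems turn the former into the latter.

**Remark 1.** In $\ell_1$, order $d\sigma^2/\delta^2$ samples are needed even when each is seen in full. Mean estimation in general norms has also been studied with statistical queries, which are a different resource (Feldman et al., 2017).

### 3.2. Affine-Invariant Zeroth-Order Frank-Wolfe Method

The estimates from Theorem 1 are biased, so their errors may add up along a recursion. We keep the recursion short with a binary tree, as Asi et al. (2021) do for private Frank-Wolfe methods. In Algorithm 1, the index $i$ is uniform on $[n]$.

**Algorithm 1** Affine-Invariant Zeroth-Order Frank-Wolfe Method

```
Input: x_0, ε, ζ
K = floor(8LΔ/ε²),  γ = ε/(2L),  ζ' = ζ/(K+1)
q = largest power of two that is at most min{√n, 1+σ/ε}
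δ = ε/(4(1 + log₂ q))
for k = 0, ..., K do
    if q divides k then
        if √n ≤ 1+σ/ε: get v_k within δ of ∇F(x_k) by nd coordinate probes
        else:          v_k = Mean(∇f_i(x_k), σ, δ, ζ')
    else
        r = largest power of two dividing k
        v_k = v_{k-r} + Mean(∇f_i(x_k) − ∇f_i(x_{k-r}), rε, δ, ζ')
    u_k = argmin over u in Ω of <v_k, u>
    if <v_k, x_k − u_k> ≤ 3ε/4: return x_k
    x_{k+1} = x_k + γ(u_k − x_k)
```

**Theorem 2.** *Let $\Omega$ be any convex body, let Assumptions 1–3 hold, and let $0<\epsilon\le 2L$. With probability at least $1-\zeta$, Algorithm 1 returns $x$ with $\mathcal G(x)\le\epsilon$. It takes at most $1+8L\Delta/\epsilon^2$ Frank-Wolfe steps, and its number of function queries is*

$$\tilde O\Big(dq^2+dq\,\frac{L\Delta}{\epsilon^2}\Big),\qquad q\asymp\min\Big\{\sqrt n,\ 1+\frac\sigma\epsilon\Big\}.\tag{3}$$

*Proof.* Since $\|x_k-x_{k-r}\|\le r\gamma$, the difference $g=\nabla f_i(x_k)-\nabla f_i(x_{k-r})$ satisfies $\mathbb E\|g\|_*^2\le(r\epsilon/2)^2$. Hence $\mathbb E\|g-\mathbb Eg\|_*^2\le(r\epsilon)^2$, and each call of Mean is valid given the past. All calls succeed with probability at least $1-\zeta$. Assume that they do.

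Passing from $k$ to $k-r$ deletes the lowest nonzero binary digit of $k$. So $v_k$ is a telescoping sum of at most $1+\log_2q$ estimates, and

$$\|v_k-\nabla F(x_k)\|_*\le\epsilon/4.$$

If the algorithm returns $x_k$, then $\mathcal G(x_k)\le\epsilon$. Otherwise $\langle\nabla F(x_k),x_k-u_k\rangle>\epsilon/2$, and smoothness gives

$$F(x_{k+1})\le F(x_k)-\frac{\gamma\epsilon}2+\frac{L\gamma^2}2=F(x_k)-\frac{\epsilon^2}{8L}.$$

By Assumption 3, this cannot happen $K+1$ times.

Each probe costs at most four function queries. Iterations divisible by $q$ cost $\tilde O(dq^2)$ each, and there are at most $1+K/q$ of them. For each power of two $r<q$, at most $K/r$ iterations use $r$, at cost $\tilde O(dr^2)$ each. Summing gives (3). □

**Remark 2.** The estimator simplifies on the cube and on the spectral-norm ball of square matrices. For these bodies, rescaled standard coordinates satisfy both $\mathbb E\|G\|\le C\ell$ and $\|g\|_*\le2\sqrt d\,|g|$. For relative accuracy $\delta$, it then suffices to average $O(d\ell^3/\delta^2)$ copies of the estimator in Lemma 4, with $N\equiv0$ and $\eta=c\delta/\ell^4$. Decoding is $\ell_1$-norm or nuclear-norm minimization.

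### 3.3. Lower Bound for First-Order Methods

**Theorem 3.** *There is $c>0$ with the following property. Let $\epsilon\le c$, $d\ge1/\epsilon$, $n\ge d/\epsilon^2$ and $\Omega=[-1,1]^d$. Suppose a randomized algorithm finds $x\in\Omega$ with $\mathcal G(x)\le\epsilon$, with probability at least $1/2$, on every instance with $L=\sigma=\Delta=1$. Then its worst-case number of IFO calls is at least*

$$\frac{c\,d}{\epsilon^3\log^6(1/\epsilon)}.$$

The proof is in Section 5.2. It uses a hidden chain, in the manner of Carmon et al. (2020) and Arjevani et al. (2023), with about $1/\epsilon$ stages. Each stage is a biased-coin problem like that of Agarwal et al. (2012). All stages reuse the same $\Theta(d)$ coordinates, so each costs about $d/\epsilon^2$ gradients.

**Corollary 1.** *In the regime of Theorem 3, the optimal FQO and IFO complexities are both $\tilde\Theta(d/\epsilon^3)$. This holds on the cube, and in the worst case over all convex bodies.*

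*Proof.* An IFO call answers a function query. So Theorem 2 bounds both complexities from above, and Theorem 3 bounds both from below. □

**Remark 3.** Replacing each gradient of a first-order method by $d$ finite differences therefore costs $\tilde\Omega(d^2/\epsilon^3)$ function queries on the cube. Algorithm 1 beats every such method by a factor $d$, up to logarithms.

## 4. Conclusion

The cost of lacking gradients and the cost of non-Euclidean geometry do not multiply: a single factor $d$ pays for both. On the cube, gradients give no polynomial advantage for large non-convex sums. We have not shown that (3) is optimal outside the regime of Theorem 3. We also do not know whether Theorem 1 has a polynomial-time implementation for every norm.

## References

Agarwal, A., Bartlett, P., Ravikumar, P., and Wainwright, M. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

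Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910, 2022.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Asi, H., Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.

Balasubramanian, K. and Ghadimi, S. Zeroth-order (non)-convex stochastic optimization via conditional gradient and gradient updates. *NeurIPS*, 2018.

Bizeul, P. and Klartag, B. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

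Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

Brazitikos, S. and Pandis, C. Geometric bounds for the mean gauge and the mean width in isotropic position. arXiv:2608.07216, 2026.

Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

Buzaglo, G. and Kornowski, G. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

Cai, H., McKenzie, D., Yin, W., and Zhang, Z. Zeroth-order regularized optimization (ZORO). *SIAM J. Optim.*, 2022.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Duchi, J., Jordan, M., Wainwright, M., and Wibisono, A. Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*, 2015.

Eldan, R. and Lehec, J. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

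Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Feldman, V., Guzmán, C., and Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

Gao, H. and Huang, H. Can stochastic zeroth-order Frank-Wolfe method converge faster for non-convex problems? *ICML*, 2020.

Huang, F., Tao, L., and Chen, S. Accelerated stochastic gradient-free and projection-free methods. *ICML*, 2020.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

Lacoste-Julien, S. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

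Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

Pajor, A. and Tomczak-Jaegermann, N. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

[RH] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

Shen, Z., Fang, C., Zhao, P., Huang, J., and Qian, H. Complexities in projection-free stochastic non-convex minimization. *AISTATS*, 2019.

Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

Yurtsever, A., Sra, S., and Cevher, V. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.

## 5. Supplemental Materials

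### 5.1. Proof of Theorem 1

We first solve convex problems with an unknown linear part. Lemmas 2–4, used here, are in Section 5.3.

**Lemma 1.** *Let $\mathcal K$ be a convex body, $\psi$ a known continuous convex function on $\mathcal K$, and $g$ a random vector with $\mathbb E(\|g\|_{\mathcal K}^*)^2\le1$. Put $H(x)=\langle\mathbb Eg,x\rangle+\psi(x)$. For $0<\alpha\le1$, one can find $\hat x\in\mathcal K$ with $\mathbb EH(\hat x)-\min_{\mathcal K}H\le\alpha$, using $O(d\ell^6\alpha^{-2}\log(4/\alpha))$ probes in expectation.*

*Proof.* The linear part varies by at most 1 on $\mathcal K$. So the convex body $\{x\in\mathcal K:\psi(x)\le\min\psi+1\}$ contains a minimizer $x^*$ of $H$. Replacing $\mathcal K$ by this body only decreases $\|\cdot\|^*_{\mathcal K}$. We may thus assume that $\psi$ varies by at most 1.

Fix $\eta\in(0,1]$. For $t=1,\dots,T$, let $\mu_t$ be the probability measure on $\mathcal K$ with density proportional to

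$$\exp\Big(-\eta t\psi(x)-\eta\sum_{s<t}\langle v_s,x\rangle\Big).$$

Let $x_t$ be its mean and $\Sigma_t$ its covariance. In coordinates where $X-x_t$ is isotropic for $X\sim\mu_t$, Lemma 2(a) gives

$$\mathbb E\|G\|_{\mathcal K}\le C\ell\,\mathbb E\|X-x_t\|_{\mathcal K}\le C\ell.$$

In these coordinates, take the norm $N$ from Lemma 3, and let $v_t$ be the estimator of Lemma 4 for a fresh sample of $g$. Writing $\mathbb E_t$ for expectation given the past, the two lemmas give

$$\log\mathbb E_{X\sim\mu_t}e^{-\eta\langle v_t,X-x_t\rangle}\le C\ell^2\eta^2v_t^\top\Sigma_tv_t,\tag{4}$$

$$\mathbb E_t\,v_t^\top\Sigma_tv_t\le C\ell^3,\qquad\|\mathbb E_tv_t-\mathbb Eg\|^*_{\mathcal K}\le C\eta\ell^4.\tag{5}$$

Define $W_t=\int_{\mathcal K}\exp(-\eta t\psi(x)-\eta\sum_{s\le t}\langle v_s,x\rangle)\,dx$. By (4) and Jensen's inequality,

$$\log\frac{W_t}{W_{t-1}}=\log\mathbb E_{\mu_t}e^{-\eta\langle v_t,X\rangle}-\log\mathbb E_{\mu_t}e^{\eta\psi(X)}\le-\eta\big(\langle v_t,x_t\rangle+\psi(x_t)\big)+C\ell^2\eta^2v_t^\top\Sigma_tv_t.$$

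Put $\beta=\alpha/4$, and let $x'$ be the centroid of $(1-\beta)x^*+\beta\mathcal K$. On this smaller body, $\psi\le\psi(x^*)+\beta$. Restricting the integral to it and using Jensen's inequality again,

$$\log\frac{W_T}{W_0}\ge d\log\beta-\eta T(\psi(x^*)+\beta)-\eta\sum_t\langle v_t,x'\rangle.$$

Combine the two bounds and take expectations using (5). The point $x'$ is deterministic and $\langle\mathbb Eg,x'-x^*\rangle\le\beta$. So $\hat x=\frac1T\sum_tx_t$ satisfies

$$\mathbb EH(\hat x)-H(x^*)\le\frac{d\log(1/\beta)}{\eta T}+2\beta+C\eta\ell^5.$$

Take $\eta=c\alpha/\ell^5$ and $T=\lceil4d\log(4/\alpha)/(\eta\alpha)\rceil$. Each round uses $O(\ell)$ probes in expectation. □

*Proof of Theorem 1.* Suppose first that $\mathbb E\|g\|_*^2\le1$ and $\delta\le1$. Let $B$ be the unit ball of $\|\cdot\|_*$, and let $\|\cdot\|$ be the dual norm. By John's theorem, we can choose coordinates with $B_2\subset B\subset\sqrt dB_2$. Put

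$$S=\lceil\log_2(2\sqrt d/\delta)\rceil,\qquad\kappa=\frac\delta{2S},\qquad R_s=2^{-s}\sqrt d.$$

Starting from $b_0=0$, we maintain

$$\mathbb Eg-b_s\in s\kappa B+R_sB_2.\tag{6}$$

Assume (6) for $s$, and let $x^*$ minimize

$$\Phi(x)=\tfrac12|x|^2+(s+1)\kappa\|x\|-\langle\mathbb Eg-b_s,x\rangle$$

over $\mathbb R^d$. The optimality condition gives

$$\mathbb Eg-b_s-x^*\in(s+1)\kappa B.\tag{7}$$

From $\Phi(x^*)\le0$ and (6),

$$\kappa\|x^*\|\le R_s|x^*|-\tfrac12|x^*|^2\le R_s^2/2.$$

Hence $x^*$ lies in $\mathcal K=\{\|x\|\le\rho\}$, where $\rho=R_s^2/(2\kappa)$.

Apply Lemma 1 to $\Phi/(2\rho)$ on $\mathcal K$, with random vector $-g/(2\rho)$ and $\alpha=\kappa/(80S)$. Strong convexity gives

$$\mathbb E|\hat x-x^*|^2\le4\rho\alpha=\frac{R_s^2}{40S}.$$

So $|\hat x-x^*|\le R_s/2$ except with probability $1/(10S)$. By (7), $b_{s+1}=b_s+\hat x$ then satisfies (6) for $s+1$. After $S$ rounds, $\|b_S-\mathbb Eg\|_*\le\delta$ with probability at least $9/10$. The expected number of probes is $\tilde O(d/\delta^2)$, whatever the law of $g$.

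In general, use $d$ probes to find $b'$ within $\sigma$ of one sample. With probability at least $15/16$ we have $\|b'-\mathbb Eg\|_*\le5\sigma$, and then $\mathbb E\|g-b'\|_*^2\le36\sigma^2$. Apply the preceding procedure to $(g-b')/(6\sigma)$ with accuracy $\min\{1,\delta/(18\sigma)\}$. Abort if it exceeds 20 times its expected-cost bound. This estimates $\mathbb Eg$ within $\delta/3$ with probability more than $3/4$.

Finally, repeat $O(\log(2/\zeta))$ times and return an estimate that is within $2\delta/3$ of a majority of the estimates (Nemirovski & Yudin, 1983). With probability at least $1-\zeta$, a majority are within $\delta/3$ of $\mathbb Eg$. In that case such an estimate exists, and it is within $\delta$ of $\mathbb Eg$. □

### 5.2. Proof of Theorem 3

**The instance.** For a small constant $c_1$, put

$$T=\Big\lfloor\frac{c_1}{\epsilon\log^2(1/\epsilon)}\Big\rfloor,\quad\lambda=\lceil\log_2T\rceil+2,\quad k=\Big\lfloor\frac d{2T}\Big\rfloor,\quad m=d-Tk\ge\frac d2.$$

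For small $\epsilon$, the hypotheses imply $k\ge\log^2d$, and make $T$ and $n/(mT^2)$ larger than any given constant.

Split $x=(x^0,x^1,\dots,x^T)$, with $x^0\in[-1,1]^m$ and $x^t\in[-1,1]^k$ for $t\ge1$. Independently for each $t\in[T]$, draw the following *data of stage $t$*:

- independent uniform sign vectors $s_t\in\{\pm1\}^m$ and $a_t\in\{\pm1\}^k$;
- vectors $g_{it}=be_j$ for $i\in[n]$, independent given $s_t$, where $j$ is uniform in $[m]$ and $b\in\{\pm1\}$ has conditional mean $s_{t,j}/T$.

Write $z_t=\langle s_t,x^0\rangle/m$ and $y_t=\langle a_t,x^t\rangle/k$. Fix a nondecreasing $C^2$ function $\chi$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[3/4,\infty)$. Let $\varphi=\chi^\lambda$ and $A=2+16\|\varphi'\|_\infty\le C\lambda$. Define

$$p_0=1,\qquad p_t=\varphi(y_t),\qquad w_t=p_{t-1}\prod_{r=t}^T(1-p_r),$$

$$h_i(x)=\frac AT\sum_{t=1}^T\Big(y_t-\frac14\Big)_+^2+\sum_{t=1}^Tw_t\Big[\langle g_{it},x^0\rangle+\frac1T\chi(z_t)(1+y_t)\Big].\tag{8}$$

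The components are $f_i=-h_i/(C_1\lambda^2)$, for a large constant $C_1$.

**The assumptions hold.** Considering $\chi\ge1/2$ and $\chi<1/2$ separately gives $\chi^{\lambda-2}\le4\varphi+1/T$. Therefore

$$|\varphi'|\le C\lambda(\varphi+1/T),\qquad|\varphi''|\le C\lambda^2(\varphi+1/T).\tag{9}$$

The weight $w_t$ is the probability that $t-1$ is the last success among independent trials with probabilities $p_0,\dots,p_T$. So for constants $|c_t|\le1$, the function $W=\sum_tc_tw_t$ is multilinear in $p$, and for $r<r'$,

$$|\partial_{p_r}W|\le2\prod_{u>r}(1-p_u),\qquad|\partial_{p_r}\partial_{p_{r'}}W|\le2\prod_{u>r,\,u\ne r'}(1-p_u).\tag{10}$$

For every $r'\le T+1$ we also have

$$\sum_{1\le r<r'}(p_r+1/T)\prod_{r<u<r'}(1-p_u)\le2.\tag{11}$$

Let $\|\xi\|_\infty,\|\xi'\|_\infty\le1$. Apply the chain rule with (9) and (10), and sum using (11), twice for the mixed terms. Choosing the $c_t$ as signs gives

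$$\sum_t|Dw_t[\xi]|\le C\lambda,\qquad\sum_t|D^2w_t[\xi,\xi']|\le C\lambda^2.$$

The brackets in (8) and their first two derivatives in such directions are bounded by $C$, and $\sum_tw_t\le1$. It follows that $|h_i|\le C\lambda$, that $\|\nabla h_i\|_1\le C\lambda$, and that $\nabla h_i$ is $C\lambda^2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On the cube, $\|\cdot\|=\frac12\|\cdot\|_\infty$ and $\|\cdot\|_*=2\|\cdot\|_1$. So Assumptions 1–3 hold with $L=\sigma=\Delta=1$ when $C_1$ is large.

**The gap is large when $y_T\le1/2$.** The quantity $\|\frac1n\sum_ig_{it}-s_t/(mT)\|_1$ has mean at most $\sqrt{m/n}$. By the bounded differences inequality, it is at most $1/(16T)$ for all $t$, except with probability $Te^{-m}$. On this event $\frac1n\sum_ih_i=H/T$, where

$$H=A\sum_t\Big(y_t-\frac14\Big)_+^2+\sum_tw_t\big[\bar z_t+\chi(z_t)(1+y_t)\big].$$

Here $\bar z_t$ is linear in $x^0$, and $|\bar z_t-z_t|\le1/16$ on the cube. For a point with $y_T\le1/2$, we find $u\in\Omega$ with $\langle\nabla H(x),u-x\rangle\ge1/8$.

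Suppose some $y_r\in[1/2,3/4]$. The brackets are bounded by 4, so (10) gives $\partial_{y_r}H\ge A/2-8\|\varphi'\|_\infty=1$. Obtain $u$ by replacing $x^r$ with $a_r$. The directional derivative is at least $1/4$.

Otherwise every $p_r$ is locally constant and equals 0 or 1, with $p_T=0$. Exactly one $w_t$ equals 1, the others vanish, and $y_t<1/2$ for that $t$.

- If $z_t\le3/4$, replace $x^0$ with $s_t$. The directional derivative is at least $1/4-1/8$.
- If $z_t>3/4$, then $\partial_{y_t}H\ge1$. Replacing $x^t$ with $a_t$ gives at least $1/2$.

Thus $\mathcal G(x)\ge1/(8C_1\lambda^2T)>\epsilon$, provided $c_1$ is small.

**A simulated oracle.** Fix the algorithm's random seed, and treat its output as one more query. Keep a counter $t$, initially 1. On a query $(i,x)$, first increase $t$ while $t\le T$ and $z_t(x)>1/2$. Then answer using (8) with $y_r$ and $z_r$ replaced by 0 for all $r\ge t$.

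This answer depends only on $g_{it}$ and on the data of earlier stages. It equals the true answer whenever $y_r(x)\le1/4$ for all $r\ge t$.

The simulation does not use $a_r$ until the counter exceeds $r$. By Hoeffding's inequality, the condition on the $y_r$ holds for all of the first $Q$ queries, except with probability $QTe^{-k/32}$. Outside this event, the simulated and true runs coincide.

**Many stages are long.** Let $M=\lfloor mT^2/64\rfloor$, and extend the run with dummy queries. Call stage $t$ *long* if it is never reached, or if at least $M$ queries are answered with counter $t$.

Condition on the data of earlier stages. This fixes the run up to the moment the counter reaches $t$, including the pending query. Freeze the counter at $t$ for $M$ answers. The $M+1$ query points involved are then a function of $M$ independent samples of $g_{it}$. Given $s_t$, each sample has relative entropy at most $T^{-2}$ from the unbiased one. So the samples carry at most $m/64$ nats of information about $s_t$.

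If the points were independent of $s_t$, one of them would have $z_t>1/2$ with probability at most $(M+1)e^{-m/8}\le e^{-m/16}$. By Lemma 2(e), the actual probability is at most

$$\frac{m/64+\log2}{m/16}\le\frac12.$$

So each stage is long with conditional probability at least $1/2$. By Azuma's inequality, at least $T/4$ stages are long, except with probability $e^{-T/8}$.

Now let the total number of queries be $Q<MT/4$. Outside the three exceptional events, the counter is still at most $T$ at the output. The output then has $y_T\le1/4$, so its gap exceeds $\epsilon$. The success probability is at most

$$Te^{-m}+QTe^{-k/32}+e^{-T/8}<\frac12.$$

Averaging over the seed gives a fixed instance with success probability below $1/2$. Since $MT/4\ge c\,dT^3$, the theorem follows. □

### 5.3. Important Lemmas

**Lemma 2** (known results).

(a) *(Eldan & Lehec, 2014; Bizeul & Klartag, 2025, Theorem 1.5, with Klartag, 2023.) If $X$ is centered and log-concave in $\mathbb R^d$ with covariance $\Sigma$, then every seminorm $N$ satisfies*
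$$(C\ell)^{-1}\,\mathbb EN(\Sigma^{1/2}G)\le\mathbb EN(X)\le C\ell\,\mathbb EN(\Sigma^{1/2}G).$$

(b) *(Klartag & Lehec, 2025.) A log-concave vector $Y$ in $\mathbb R^m$ with covariance $sI$ has differential entropy $\mathsf h(Y)\ge m(\frac12\log s-C)$.*

(c) *(Pajor & Tomczak-Jaegermann, 1986.) For any norm and any $1\le k<d$, there is a subspace of codimension $k$ on which $|h|\le Ck^{-1/2}\,\mathbb E\|G\|\,\|h\|_*$.*

(d) *(Brascamp & Lieb, 1976.) If $Q\succ0$, a density equal to $e^{-y^\top Qy/2}$ times a log-concave function has covariance at most $Q^{-1}$.*

(e) *(Data processing.) For every event $E$, $\mathrm{KL}(\nu\|\mu)\ge\nu(E)\log(1/\mu(E))-\log2$.*

The next lemma is a Bernstein inequality. For independent exponential coordinates, a multiple of $\|\cdot\|_\infty$ plays the role of $N$. The proof goes through a covering estimate. Estimates of this type for centroid bodies appear in [RH, Theorem 7.1], and Brazitikos & Pandis (2026) also bound the number of large eigenvalues of tilted covariances. We claim no novelty for the covering estimate, but prove the form we need.

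**Lemma 3.** *Let $\mu$ be isotropic and log-concave, with a positive continuous density on a convex body. There is a norm $N$ with $\mathbb EN(G)^2\le C\ell^4$ such that*

$$\Lambda(\theta):=\log\mathbb E_\mu e^{\langle\theta,X\rangle}\le C\ell^2|\theta|^2\qquad\text{whenever }N(\theta)\le1.$$

*Proof.* Let $Z_p$ be the set of means of probability measures $\nu$ with $\mathrm{KL}(\nu\|\mu)\le p$. The Gibbs variational principle says that

$$\Lambda(\theta)=\sup_{p>0}\ \sup_{z\in Z_p}\big(\langle\theta,z\rangle-p\big).\tag{12}$$

**Step 1.** *There is a constant $s_0$ such that every $z\in Z_p$ is the mean of a log-concave $\nu$ with $\operatorname{Cov}\nu\preceq s_0I$ and $\mathrm{KL}(\nu\|\mu)\le2p$.*

The point $z$ is interior to the support of $\mu$. For $Q\succeq0$, let

$$\phi(Q)=\min\Big\{\mathrm{KL}(\nu\|\mu)+\tfrac12\operatorname{Tr}(Q\operatorname{Cov}\nu):\ \nu\text{ has mean }z\Big\}.$$

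The minimizer is the log-concave measure

$$\nu_Q\propto e^{\langle\theta,x\rangle-(x-z)^\top Q(x-z)/2}\mu,$$

where $\theta$ is the unique vector giving mean $z$. It depends smoothly on $Q$, and $\nabla\phi(Q)=\frac12\operatorname{Cov}\nu_Q$. Define

$$\kappa(s)=\max_{Q\succeq0}\Big(\phi(Q)-\frac s2\operatorname{Tr}Q\Big).$$

The maximum is attained, because the uniform measure on a small ball around $z$ shows that $\phi(Q)\le\text{const}+\frac s4\operatorname{Tr}Q$.

At a maximizer $Q$, we have $\operatorname{Cov}\nu_Q\preceq sI$, with equality on the range $V$ of $Q$. In particular, $\kappa(s)=\mathrm{KL}(\nu_Q\|\mu)$. Let $m=\dim V$. We claim that for $s\ge s_0$,

$$s\operatorname{Tr}Q\le m\le s^{-1/4}\kappa(s).\tag{13}$$

Assume $m\ge1$, and let $Y$ have the marginal law of $\nu_Q$ on $V$. Its covariance is $sI$. By Prékopa's theorem, Lemma 2(d) applies to $Y$ and gives the first inequality.

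For the second, let $e^{-U}$ be the density of the marginal $\mu_V$. Its entropy $\mathbb E_{\mu_V}U$ is at most $\frac m2\log(2\pi e)$, so $U(y_0)\le Cm$ at some point $y_0$. For $0<\tau<1$, convexity of $U$ gives

$$0\le\mathrm{KL}\big(\tau Y+(1-\tau)y_0\,\|\,\mu_V\big)\le\tau\,\mathrm{KL}(Y\|\mu_V)-(1-\tau)\big(\mathsf h(Y)-U(y_0)\big)-m\log\tau.$$

Take $\tau=s^{-1/4}$, and use $\mathrm{KL}(Y\|\mu_V)\le\kappa(s)$ and Lemma 2(b). For $s\ge s_0$ with $s_0$ large,

$$\tau\kappa(s)\ge m\Big[(1-\tau)\Big(\tfrac12\log s-C\Big)-\tfrac14\log s\Big]\ge m.$$

This proves (13).

Using the same $Q$ in the definition of $\kappa(2s)$,

$$\kappa(2s)\ge\kappa(s)-\frac s2\operatorname{Tr}Q\ge\Big(1-\tfrac12s^{-1/4}\Big)\kappa(s).$$

Once $s$ exceeds the squared diameter of the support, the maximizer is $Q=0$ and $\kappa(s)=\phi(0)\le p$. For large $s_0$ we have $\prod_{j\ge0}(1-\frac12(2^js_0)^{-1/4})\ge\frac12$. Hence $\kappa(s_0)\le2p$, which proves Step 1.

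**Step 2.** *For $p\ge1$, the set $Z_p$ contains a Euclidean $C\ell\sqrt p$-net of size at most $e^{6p}$.*

Let $r=C_0\ell\sqrt p$ and $M=\lceil e^{6p}\rceil$. Suppose that $z_1,\dots,z_M\in Z_p$ are $r$-separated. Take measures $\nu_i$ from Step 1, and put $e_{ij}=(z_j-z_i)/|z_j-z_i|$. By Lemma 2(a), for large $C_0$,

$$\mathbb E_{\nu_i}\max_{j\ne i}|\langle X-z_i,e_{ij}\rangle|\le C\ell\sqrt{s_0\log(2M)}\le r/8.$$

By Markov's inequality, $\nu_i$ gives mass at least $3/4$ to the open Voronoi cell of $z_i$. One of these disjoint cells has $\mu$-mass at most $1/M$. For that cell, Lemma 2(e) gives $2p\ge\frac92p-\log2$, a contradiction. So a maximal $r$-separated subset of $Z_p$ is the required net.

**Step 3.** *Construction of $N$.*

One-dimensional log-concave laws have exponential tails, so $\Lambda(\theta)\le C|\theta|^2$ for $|\theta|\le c$. By (12), $Z_p\subset C\sqrt pB_2$ for $p\le1$. Mixing $\nu$ with $\mu$ shows that the sets $Z_p/p$ decrease as $p$ grows.

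Let $J=\lceil\log_2d\rceil$ and $r_j=C\ell2^{-j/2}$. For $0\le j\le J$, choose an $r_j$-net $P_j$ in $2^{-j}Z_{2^j}$ with $\log|P_j|\le6\cdot2^j$, taking $P_0=\{0\}$. For $j\ge1$, each $u\in P_j$ is within $r_{j-1}$ of some $\pi_ju\in P_{j-1}$. Set

$$N(\theta)=2\sum_{j=1}^J\max_{u\in P_j}|\langle\theta,u-\pi_ju\rangle|+2r_J|\theta|.$$

At $\theta=G$, each of the $J+1$ terms has $L_2$ norm at most $C\ell$. Thus $\mathbb EN(G)^2\le C\ell^4$.

Let $N(\theta)\le1$ and $z\in Z_p$. We claim that

$$\langle\theta,z\rangle\le p/2+C\ell\sqrt p\,|\theta|.$$

For $p\le1$ this follows from $|z|\le C\sqrt p$. For $p>1$, approximate $z/p$ by a point of $P_j$ with $j=\min\{J,\lfloor\log_2p\rfloor\}$, and telescope down to $P_0$. If $j<J$, the approximation error contributes at most $pr_j|\theta|\le C\ell\sqrt p\,|\theta|$. If $j=J$, it is covered by the last term of $N$. Substituting the claim into (12) and maximizing over $p$ proves the lemma. □

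**Lemma 4.** *Let $\|\cdot\|$ be a norm with $\mathbb E\|G\|\le C\ell$, and $N$ a seminorm with $\mathbb EN(G)^2\le C\ell^4$. Let $\mathbb E\|g\|_*^2\le1$ and $0<\eta\le1$. From one sample of $g$ and $O(\ell)$ probes in expectation, one can produce $v$ with*

$$N(\eta v)\le1,\qquad\mathbb E|v|^2\le C\ell^3,\qquad\|\mathbb Ev-\mathbb Eg\|_*\le C\eta\ell^4.$$

*Proof.* The hypotheses imply $|h|\le C\ell\|h\|_*$ and $N(h)\le C\ell^2|h|$ for all $h$. Define the norms

$$[h]_k=\|h\|_*+\frac{\sqrt k}\ell|h|+\frac k{\ell^3}N(h).$$

We first show that for fixed $g$ and $1\le k<d$, one can use $2k$ probes to find $\hat g$ with

$$\mathbb E[\hat g-g]_k^2\le C(1+\|g\|_*^2).\tag{14}$$

Take a $k\times d$ matrix $A$ whose kernel is the subspace in Lemma 2(c). After scaling $A$ up sufficiently,

$$\frac{\sqrt k}{\ell}|h|\le C\|h\|_*+|Ah|\quad\text{for all }h.$$

Use $k$ probes to get $\alpha$ with $|\alpha-Ag|\le1$, and put $R(b)=\|b\|_*+|Ab-\alpha|$. Then $R(g)\le1+\|g\|_*$, and every $b$ satisfies

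$$\|b-g\|_*+\frac{\sqrt k}\ell|b-g|\le C\big(R(b)+R(g)\big).\tag{15}$$

Let $b^0$ minimize $R$, and put $h=g-b^0$. By (15), $|h|\le C\ell R(g)/\sqrt k$.

Next, draw independent standard Gaussians $G_1,\dots,G_k$. Probe $\langle g,G_j\rangle$ with tolerance $1/(k(1+N(G_j)))$, and call the answer $\beta_j$. Put

$$y=b^0+\frac1k\sum_j\big(\beta_j-\langle b^0,G_j\rangle\big)G_j.$$

Write $h=|h|e$ with $|e|=1$, and $G_j=\gamma_je+G_j'$ with $G_j'\perp e$. Up to an error of $N$-seminorm at most $1/k$,

$$y-g=\Big(\frac1k\sum_j\gamma_j^2-1\Big)h+\frac{|h|}k\sum_j\gamma_jG_j'.$$

Given the $\gamma_j$, the last sum has the law of $(\sum_j\gamma_j^2)^{1/2}G_1'$. Jensen's inequality gives $\mathbb EN(G_1')^2\le\mathbb EN(G)^2$. Therefore

$$\big(\mathbb EN(y-g)^2\big)^{1/2}\le\frac{C\ell^2|h|}{\sqrt k}+\frac1k\le\frac{C\ell^3}k(1+\|g\|_*).$$

Let $\hat g$ minimize $R(b)+k\ell^{-3}N(b-y)$. Comparing with $b=g$ and using (15),

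$$[\hat g-g]_k\le C\big(R(g)+k\ell^{-3}N(y-g)\big).$$

This proves (14).

Now let $g$ be a random sample and $J=\lceil\log_2d\rceil$. Define approximations of this same sample:

- $\hat g_0=0$, which satisfies (14) with $k=1$;
- for $1\le j<J$, $\hat g_j$ is the output above with $k=2^j$;
- $\hat g_J$ comes from $d$ coordinate probes, fine enough that $[\hat g_J-g]_{2^J}\le\eta$.

Since $[\,\cdot\,]_{2k}\le2[\,\cdot\,]_k$, the increments $h_j=\hat g_j-\hat g_{j-1}$ satisfy $\mathbb E[h_j]_{2^j}^2\le C$.

Independently choose level $j\in[J]$ with probability $2^{-j}$, and compute only $h_j$. Return $v=2^jh_j$ if $\eta2^jN(h_j)\le1$. Return $v=0$ otherwise, or if no level was chosen. Then $N(\eta v)\le1$. Level $j$ costs at most $3\cdot2^j$ probes, so the expected cost is at most $3J$. Also

$$\mathbb E|v|^2\le\sum_j2^j\,\mathbb E|h_j|^2\le C\ell^3.$$

Without truncation, the mean of $v$ would telescope to $\mathbb E\hat g_J$. The indicator of truncation at level $j$ is at most $\eta2^jN(h_j)$. Hence

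$$\|\mathbb Ev-\mathbb Eg\|_*\le\eta+\sum_j\eta2^j\,\mathbb E\big[\|h_j\|_*N(h_j)\big]\le\eta+CJ\eta\ell^3\le C\eta\ell^4.\qquad\square$$
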